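# Approximating the Risk of an Entire Failure Cascade in Nearly Linear Time Below the Delay Threshold $\tau d_{\max}=\pi/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a noisy consensus network with delay $\tau$, each detected failure changes the conditional risk of the other agents, and the known exact update law takes cubic time over a long cascade. We give a randomized data structure that follows an entire cascade in time nearly linear in the number of links and reports the risk of any agent in polylogarithmic time, with polynomial dependence on the inverse accuracy. It applies to every topology and every failure sequence that is independent of its random choices. It requires $\tau d_{\max}\le\pi/4$ for the largest weighted degree $d_{\max}$, a fixed stability margin, and a spectral gap that is at least inverse polynomial. The error is additive: a small fraction of the noise level, plus the worst-case effect of a small error in the readings. The main tool solves the Dirichlet problem with a growing boundary pointwise, within the same time bounds. We also give a conditional converse. If $\pi/4$ is replaced by any larger constant and inverse-polynomial stability margins are allowed, then assessing a single failure is as hard as solving general polynomially conditioned linear systems.

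## I. Introduction

A team that negotiates a rendezvous time under noise and delay never agrees exactly. Once some agents are seen to have strayed, a supervisor wants to know how much danger the others are in, and wants the answer revised after each report.

Liu, Pandey, Somarakis and Motee [1] measure this danger by a conditional Average Value-at-Risk (AV@R) and revise it by a rank-one update. Their law obtains the covariance from the full Laplacian spectrum, and after $m$ failures it works with a dense $m\times m$ inverse. A cascade through a constant fraction of $n$ agents therefore costs order $n^3$, even on a path.

This paper asks whether following the whole cascade can be about as cheap as reading the network. There are two obstacles. One failure can move the conditional mean of every agent, so updates are not local. Moreover, the precision matrix of a delayed network is in general dense and need not be a Laplacian.

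*Contributions:*

- We maintain harmonic interpolation on any polynomially conditioned weighted graph as vertices are pinned one at a time. All updates together take nearly linear time. Any value is returned in polylogarithmic time, to within a small fraction of the largest boundary value (Theorem 1).
- We obtain the same time bounds for an additive approximation of the risk in [1], when $\tau d_{\max}\le\pi/4$, the stability margin is fixed and the spectral gap is at least inverse polynomial (Theorem 2). In both theorems, the input must not depend on the algorithm's random choices.
- For every $d>\pi/4$, we reduce general polynomially conditioned linear systems to the assessment of one failure in a network with $\tau d_{\max}\le d$ and an inverse-polynomial stability margin (Theorem 3).

*Relation to Prior Work:* The covariance formula comes from [2]. The risk measure is that of [1], and [3] studies a distributionally robust variant. The condition $\tau d_{\max}<\pi/4$ is the classical local stability test of [4].

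Calling a Laplacian solver [5] after every failure takes at least quadratic total time over a long cascade. Dynamic Schur complement methods [6], [7] allow more general updates, but take polynomial time per operation and control errors in energy. The method of [8] tracks a single electrical energy in subpolynomial amortized time. To our knowledge, polylogarithmic bounds for pointwise values are new even without delay.

Several ideas are borrowed. Cutting stored walks at new terminals is from [6]. Repeated squaring with sparsification is from [9], [10]. Resistance sampling and sketching are from [11], and the martingale view of sampling is from [12]. Lemma 3 is a relative of the flow localization bound in [13], and Theorem 3 follows the pattern of [14]. The new ingredients are a single hierarchy of walks that serves every future boundary and a proof that its sampling preserves harmonic values pointwise.

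Proofs are collected in the appendix.

## II. Mathematical Notation

The network is a connected undirected graph with vertex set $V$, $n$ vertices, $E$ links and positive weights. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $d_{\max}=\max_iL_{ii}$. We write $e_j$ for coordinate vectors, $\mathbf 1$ for the all-ones vector and $A^+$ for the pseudoinverse. Absolute values and inequalities of vectors are entrywise, and $\preceq$ is the semidefinite order.

Let $\mathcal I\ne\emptyset$ be a set of vertices, called the boundary, with complement $\mathcal J$. For $A\succeq0$ with $A_{\mathcal{JJ}}$ invertible, let $G_A$ be $A_{\mathcal{JJ}}^{-1}$ padded with zeros, and put
$$H_A=I-G_AA .$$
The vector $H_Au$ equals $u$ on $\mathcal I$ and satisfies $AH_Au=0$ on $\mathcal J$. It minimizes $z^\top Az$ among all $z$ that equal $u$ on $\mathcal I$. If $A$ is a Laplacian, then $G_A$ is entrywise nonnegative, and row $j$ of $H_A$ is the law of the first boundary vertex met by the random walk from $j$.

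Time means the expected number of operations on real numbers. The notation $\tilde O(\cdot)$ hides a factor polynomial in $\log n$ and the inverse accuracy. The letter $C$ denotes absolute constants.

## III. Problem Statement

The agents obey
$$\mathrm dx_t=-Lx_{t-\tau}\,\mathrm dt+b\,\mathrm dw_t ,$$
where $\tau,b>0$ and $w_t$ is a standard Brownian motion in $\mathbb R^n$. If $\tau\lambda_n<\pi/2$, the deviations from the network average converge in law to $\bar y\sim\mathcal N(0,\Sigma)$, where [1], [2]
$$\Sigma=\frac{b^2}{2}\,L^+\cos(\tau L)\,\big(I-\sin(\tau L)\big)^{-1}.\tag{1}$$
Put $\sigma_{\max}^2=\max_j\Sigma_{jj}$.

Failures are reported one at a time. At any moment, $\mathcal I$ is the set of the $m$ agents reported so far, with $1\le m<n$, and $y_f$ is the vector of their readings. Given $\bar y_{\mathcal I}=y_f$, the deviation of agent $j$ is normal with
$$\tilde\mu_j=a_jy_f,\qquad \tilde\sigma_j^2=\Sigma_{jj}-a_j\Sigma_{\mathcal Ij},\qquad a_j=\Sigma_{j\mathcal I}\Sigma_{\mathcal{II}}^{-1}.$$

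**Definition 1** ([1])**.** The cascading risk of agent $j$ at level $\varepsilon$ is
$$\mathfrak A_j=\text{AV@R}_\varepsilon\,|\tilde\mu_j+\tilde\sigma_j\xi|,\qquad \xi\sim\mathcal N(0,1),$$
where $\text{AV@R}_\varepsilon$ is the average of the upper $\varepsilon$-fraction of the quantiles.

Let $\kappa=\text{AV@R}_\varepsilon|\xi|$. Since AV@R is monotone and sublinear, changes in the mean and standard deviation satisfy
$$|\Delta\mathfrak A|\le|\Delta\tilde\mu|+\kappa|\Delta\tilde\sigma|.\tag{2}$$

**Definition 2.** The sensitivity of the current failure set is $\Gamma=\max_{j\in V}\|a_j\|_1\ge1$.

Thus $\eta\Gamma\|y_f\|_\infty$ is the largest change in a conditional mean that sensor errors of size $\eta\|y_f\|_\infty$ can cause.

**Assumption 1.** For fixed constants $\delta,p>0$,
$$\tau d_{\max}\le\frac\pi4,\qquad \tau\lambda_n\le\frac\pi2-\delta,\qquad \tau\lambda_2\ge n^{-p}.$$

Since $\lambda_n\le2d_{\max}$, the second condition is automatic when $\tau d_{\max}\le d$ for a fixed $d<\pi/4$. The third holds whenever every link weight is at least $n^{2-p}/\tau$, so no topology is excluded. Hidden constants may depend on $\delta$ and $p$.

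The *problem* is to process the reports online and to answer queries for $\mathfrak A_j$ between them. The agents, readings and queries are arbitrary and unknown in advance, but they do not depend on the algorithm's random choices.

Section IV expresses the conditional law through random walks. Section V builds the data structure, and Section VI applies it to the risk. Section VII treats larger delays, and Section VIII gives examples.

## IV. Preliminary Results

### A. A Random-Walk Form of the Steady State

Under Assumption 1, the matrix $B=I-\frac4\pi\tau L$ is symmetric and stochastic. With $\zeta$ the Riemann zeta function, define
$$M=I-B^2,\qquad N=\sum_{k\ge1}\frac{2\zeta(2k)}{16^k}\Big(\frac{I+B}2\Big)^{2k},\qquad K=M(I-N)^{-1},$$
and put $\nu=1-\pi/4$ and $\varsigma^2=16b^2\tau/\pi^2$.

**Lemma 1.** *Under Assumption 1, $M$ is the Laplacian of a connected graph, $N/\nu$ is stochastic, and $\Sigma=\varsigma^2K^+$. Moreover,*
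$$M\preceq K\preceq\tfrac4\pi M\preceq\tfrac4\pi I,\qquad (\nu I-N)^2\preceq M/\delta.\tag{3}$$

For the current failure set, write $G=G_M$, $H=H_M$ and
$$S=\sum_{k\ge0}(HN)^k,\qquad h=G\mathbf 1,\qquad v=G_K\mathbf 1,\qquad \Psi=\mathbf 1^\top v .$$
The entry $h_j$ is the mean time that the chain $B^2$ takes to reach $\mathcal I$ from $j$. Let $h_{\max}$ and $\bar h$ be the largest and the average entry of $h$. We pad $y_f$ with zeros when needed.

**Lemma 2.** *Under Assumption 1, $H_K=(I-N)SH$ and $v=(I-N)Sh$. For $j\in\mathcal J$ and any $i\in\mathcal I$, with $u=\Sigma(e_j-e_i)$,*
$$\tilde\mu_j=(H_Ky_f)_j-\frac{v_j}{\Psi}\mathbf 1^\top H_Ky_f,\qquad \tilde\sigma_j^2=u_j-(H_Ku)_j-\frac{\varsigma^2v_j^2}{\Psi}.\tag{4}$$
*Furthermore, $\|H_K\|_\infty\le2$, $\|v\|_\infty\le2h_{\max}$, and*
$$\frac{nh_{\max}}\Psi\le3\Gamma,\qquad \frac{\varsigma^2h_{\max}^2}\Psi\le7\sigma_{\max}^2,\qquad \Gamma\le2+\frac{6h_{\max}}{\bar h}.\tag{5}$$

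### B. Standard Tools

**(T1)** A nonsingular symmetric diagonally dominant system with $s$ nonzero entries can be solved to relative energy error $\theta$ in time $s\,\mathrm{polylog}(s)\log(1/\theta)$ [5]. By preconditioned iteration, a system whose matrix is within a constant spectral factor of such a matrix takes $O(\log(1/\theta))$ such solves and matrix-vector products.

**(T2)** Let $X_k$ be independent, centered, symmetric $n\times n$ matrices with $\|X_k\|\le\alpha$ and $\sum_k\mathbb EX_k^2\preceq\alpha I$. Then $\mathbb P(\|\sum_kX_k\|>\gamma)\le2ne^{-\gamma^2/(3\alpha)}$ for $0<\gamma\le1$ [15].

**(T3)** Given $n$ vectors, a Gaussian projection to $O(\theta^{-2}\log n)$ dimensions preserves every inner product $z^\top z'$ within $\theta\|z\|_2\|z'\|_2$, with probability at least $1-n^{-10}$ [16].

## V. Harmonic Interpolation with a Growing Boundary

### A. Sampling Links Preserves Harmonic Values

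Spectral approximation controls a harmonic value only in terms of the energy of the boundary data, which can grow with the boundary. The following estimate depends only on the size of the data.

**Lemma 3.** *Let $A$ be a Laplacian with conductances $c_{ab}$ and $I/(2U)\preceq A_{\mathcal{JJ}}\preceq2I$. Let $u=H_Au$ with $\|u\|_\infty\le1$, and let $g=G_Ae_j$ with $j\in\mathcal J$. Then*
$$\sum_{\{a,b\}\subset\mathcal J}c_{ab}\,|g_a-g_b|\,|u_a-u_b|\le3\sqrt{\log(1+2nU)}.$$

An *item* is the Laplacian of either one link inside $\mathcal J$, or at most two links of equal conductance from $\mathcal J$ to $\mathcal I$.

**Lemma 4.** *Let $A=\sum_{k=1}^TY_k$ be a sum of items with $I/U\preceq A_{\mathcal{JJ}}\preceq I$. Let $\ell\ge\max\{2,\log(nUT)\}$, $0<\alpha\le\ell^{-2}$ and $0<\gamma\le\frac12$. Form $\hat A$ by keeping each item independently with a positive probability*
$$p_k\ge\min\{1,\operatorname{tr}(G_AY_k)/\alpha\}$$
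*and dividing each kept item by $p_k$. Put $q=2nTe^{-\gamma^2/(3\alpha)}$. Then the event*
$$\Omega=\{(1-\gamma)A_{\mathcal{JJ}}\preceq\hat A_{\mathcal{JJ}}\preceq(1+\gamma)A_{\mathcal{JJ}}\}$$
*has probability at least $1-q$. For every fixed $u$ and $j$,*
$$\mathbb E\big[\,|(H_{\hat A}u-H_Au)_j|\,;\,\Omega\,\big]\le(C\ell\sqrt\alpha+2q)\,\|u_{\mathcal I}\|_\infty .$$

### B. A Hierarchy of Walks

Let $A$ be a Laplacian whose weighted degrees are at most $1/2$. Scaling a Laplacian does not change $H_A$, so this is only a normalization. The following construction does not refer to the boundary.

A *segment* $s$ represents a walk. It has a weight $w_s>0$, a reverse segment $\bar s$ of the same weight, and a resistance $r_s$, which is the sum of the inverse conductances along the walk. At every level, we complete the total weight leaving each vertex to one by adding an *idle* segment. An idle segment visits only that vertex and is its own reverse.

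*Level 0* consists of both orientations of each link, weighted by its conductance.

*Level $l+1$* is built from level $l$ in three steps.

1. A *candidate* is a pair $(s,s')$ of level-$l$ segments such that $s'$ starts where $s$ ends. It represents their concatenation, has weight $\frac34w_sw_{s'}$, and has reverse $(\bar s',\bar s)$.
2. Propose each candidate independently with probability
$$\min\{1,\,6w_sw_{s'}\rho_s/\alpha\},\qquad \rho_s=1+(2/3)^lr_s .\tag{6}$$
3. Keep a candidate together with its reverse if either was proposed. Divide their weights by the probability of this event.

A kept segment stores pointers to its two halves and to the segments that use it. Its walk is never written out.

*Insertion.* When a vertex joins $\mathcal I$, mark the level-0 and idle segments that contain it, and pass the marks upward. Each segment is marked at most once.

*Sampling from $j\in\mathcal J$.* Follow random top-level segments, chosen by weight, until a marked one is drawn. Descend into its first half if that half is marked, and into its second half otherwise. Repeat until the first boundary vertex on the walk is found, and return it. From $j\in\mathcal I$, return $j$.

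**Theorem 1.** *Let $A$ be the Laplacian of a graph with $n$ vertices, $E$ links and weighted degrees in $(0,\frac12]$. Let $U\ge2$, $0<\eta<\frac12$ and $\ell=\log(nU/\eta)$. There is a randomized data structure with the following properties.*

1. *Preprocessing and all insertions into $\mathcal I$ take total time $E\,\mathrm{poly}(\ell/\eta)$.*
2. *In time $O(\ell^2)$, it draws a boundary vertex from any requested row of a stochastic matrix $\hat H$. This matrix depends only on the preprocessing and on $\mathcal I$.*
3. *For every fixed $\mathcal I$ with $A_{\mathcal{JJ}}\succeq I/U$, and every fixed $u$ and $j$,*
$$\mathbb E\,|(\hat Hu-H_Au)_j|\le\eta\|u_{\mathcal I}\|_\infty.\tag{7}$$

*Consequently, within the same total update bound, $(H_Au)_j$ can be estimated within $\eta\|u_{\mathcal I}\|_\infty$ in time $\mathrm{poly}(\ell/\eta)$, with failure probability at most $(\eta/n)^{10}$.*

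**Remark 1.** A polylogarithmic dependence on $1/\eta$ would refute the online matrix-vector conjecture [17]. Take a Boolean $r\times r$ matrix without zero rows. Give each column a unit-weight path of $r$ vertices. Join one vertex for each row, with conductance $r^{-5}$, to the last vertex of each column in its support. In round $t$, pin the $t$-th vertex of every path to the corresponding bit of the $t$-th vector. Each last vertex is then within $r^{-3}$ of its bit. So a row vertex has value at most $r^{-3}$ or at least $r^{-1}-r^{-3}$, according to the Boolean product. This uses $O(r^2)$ links, insertions and queries.

## VI. Nearly Linear-Time Update Law for the Risk of Cascading Failures

By Lemma 2, a row of $H_K$ can be sampled, with signs, by alternating boundary samples with short walks. What remains is the denominator $\Psi$ in (4). It is needed to relative accuracy, yet it may be dominated by a few agents. We recompute it only when a test shows that it has dropped. The test applies Theorem 1 to a reweighted network.

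**Lemma 5.** *Under Assumption 1, $\Psi$ can be maintained within relative error $\theta$ throughout the failure sequence in total time $\tilde O(E)$, with probability at least $1-n^{-5}$.*

**Theorem 2.** *Let Assumption 1 hold and let $0<\eta<\frac12$. Consider any sequence of failures, readings and queries that is independent of the algorithm's random choices. Preprocessing and all updates can be performed in total time $\tilde O(E)$. A query for agent $j\notin\mathcal I$ takes time $\tilde O(1)$ and, with probability at least $1-n^{-3}$, returns estimates satisfying*
$$|\hat\mu_j-\tilde\mu_j|\le\eta\,\Gamma\|y_f\|_\infty,\qquad |\hat\sigma_j-\tilde\sigma_j|\le\eta\,\sigma_{\max},$$
*and hence*
$$|\hat{\mathfrak A}_j-\mathfrak A_j|\le\eta\big(\Gamma\|y_f\|_\infty+\kappa\,\sigma_{\max}\big).\tag{8}$$

The algorithm does not need to know $\Gamma$, and its time bounds do not depend on $\Gamma$. On a network with $O(n)$ links, a cascade of any length with $n$ interleaved queries costs $\tilde O(n)$.

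## VII. A Time-Delay Induced Limit on Fast Assessment

Above $\pi/4$, modes near the stability boundary can enforce arbitrary linear relations among the agents.

**Theorem 3.** *Fix $d>\pi/4$ and $\omega\ge1$. For each fixed $p$, consider the networks with*
$$\tau d_{\max}\le d,\qquad \tau\lambda_2\ge n^{-p},\qquad \tau\lambda_n\le\frac\pi2-n^{-p}.$$
*Suppose that, after a single failure with $\Gamma\le1.01$, an algorithm returns all risks to accuracy (8) with $\eta=1/5$, with probability at least $2/3$, in time $O(E^{\omega+o(1)})$.*

*Then every invertible real system $Ax=c$ with $s$ nonzero coefficients and condition number $s^{O(1)}$ can be solved to relative error $s^{-10}$ in the maximum norm, with probability at least $2/3$, in time $O(s^{\omega+o(1)})$.*

For every $d<\pi/4$, Theorem 2 supplies such an algorithm with $\omega=1$. Doing the same for any $d>\pi/4$ would give an almost linear-time solver for general linear systems, and to our knowledge no such solver is known. In this conditional sense the constant is sharp. The hard networks are close to instability, so the theorem says nothing about $\tau d_{\max}>\pi/4$ with a fixed margin.

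## VIII. Case Studies

The following examples are analytical.

*Complete graph.* The formula in [1] gives $\Gamma=\max\{1,m/(n-m)\}$. Thus $\Gamma=1$ until half of the agents have failed.

*Well-connected graphs.* Suppose that Assumption 1 holds, $\tau\lambda_2$ is bounded below, and $m\le n/2$. All entries of $B^{2t}$ are at most $2/n$ for some $t=O(\log n)$, so $h_{\max}\le t+2\bar h$. Since $\bar h\ge1/2$, (5) gives $\Gamma=O(\log n)$. The factor $\Gamma$ can then be removed from (8) by rescaling $\eta$.

*Paths and cycles.* With the unit weights and $\tau=0.05$ used in [1], Assumption 1 holds at every size for paths, and for cycles with up to seven neighbors on each side. It does not hold for the 20-agent star and complete graph of [1], where $\tau d_{\max}=0.95$.

## IX. Conclusion

Under Assumption 1, an entire cascade can be followed, to the additive accuracy (8), at nearly the cost of reading the network. Above $\tau d_{\max}=\pi/4$, nearly unstable networks make even one failure as hard as a general linear system. We have not optimized the logarithmic factors or tested the method numerically. It remains open to handle recoveries, failures that react to earlier answers, and larger degrees with a fixed stability margin.

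## References

[1] G. Liu, V. Pandey, C. Somarakis and N. Motee, "Incremental risk assessment for cascading failures in large-scale multi-agent systems," arXiv:2604.06024, 2026.

[2] C. Somarakis, Y. Ghaedsharaf and N. Motee, "Time-delay origins of fundamental tradeoffs between risk of large fluctuations and network connectivity," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[3] V. Pandey and N. Motee, "Distributionally robust cascading risk quantification in multi-agent rendezvous: Effects of time delay and network connectivity," arXiv:2507.23489, 2025.

[4] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[5] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

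[6] D. Durfee, Y. Gao, G. Goranci and R. Peng, "Fully dynamic spectral vertex sparsifiers and applications," *STOC*, 2019.

[7] Y. Gao, Y. P. Liu and R. Peng, "Fully dynamic electrical flows: Sparse maxflow faster than Goldberg–Rao," *FOCS*, 2021.

[8] J. van den Brand et al., "Incremental approximate maximum flow on undirected graphs in subpolynomial update time," *SODA*, 2024.

[9] R. Peng and D. A. Spielman, "An efficient parallel solver for SDD linear systems," *STOC*, 2014.

[10] D. Cheng, Y. Cheng, Y. Liu, R. Peng and S.-H. Teng, "Efficient sampling for Gaussian graphical models via spectral sparsification," *COLT*, 2015.

[11] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[12] R. Kyng and S. Sachdeva, "Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple," *FOCS*, 2016.

[13] A. Schild, S. Rao and N. Srivastava, "Localization of electrical flows," *SODA*, 2018.

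[14] R. Kyng and P. Zhang, "Hardness results for structured linear systems," *FOCS*, 2017.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[16] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[17] M. Henzinger, S. Krinninger, D. Nanongkai and T. Saranurak, "Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture," *STOC*, 2015.

## Appendix

**Proof of Lemma 1:** Let $x$ be an eigenvalue of $\tau L$, and put $y=\pi/2-x\ge\delta$. The corresponding eigenvalues of $M$ and $(I+B)/2$ are $16xy/\pi^2$ and $2y/\pi$. Since $B^2$ is stochastic and the kernel of $M$ is one-dimensional, $M$ is the Laplacian of a connected graph. Also $M\preceq I$.

Apply Euler's series $\pi z\cot\pi z=1-2\sum_{k\ge1}\zeta(2k)z^{2k}$ at $z=y/(2\pi)$. It shows that the eigenvalue of $I-N$ is
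$$\varphi(y)=(y/2)\cot(y/2).$$
On $[0,\pi/2]$, this function is 1-Lipschitz and decreases from $1$ to $\pi/4$. This gives $N\mathbf 1=\nu\mathbf 1$ and the first part of (3). The second part follows from
$$(\varphi(y)-\pi/4)^2\le\min\{1,x\}^2\le x\le xy/\delta .$$

Finally, $\cos x/(1-\sin x)=\cot(y/2)$. So for $x>0$ the eigenvalue of (1) is
$$b^2\tau\,\frac{\varphi(y)}{xy},\tag{9}$$
which is the eigenvalue of $\varsigma^2K^+$. Formula (9) holds for every stable network. $\square$

**Proof of Lemma 2:** Since $\|HN\|_\infty=\nu$, the series $S$ converges, is nonnegative, and has $\|S\|_\infty\le4/\pi$.

The vector $z=SHu$ satisfies $z=H(u+Nz)$. Hence $Mz=0$ on $\mathcal J$ and $(I-N)z=u$ on $\mathcal I$. As $K(I-N)=M$, we get $(I-N)z=H_Ku$. Likewise, $z=Sh$ satisfies $Mz=\mathbf 1$ on $\mathcal J$ and $(I-N)z=0$ on $\mathcal I$, so $(I-N)Sh=v$. The two norm bounds follow from $(1+\nu)\,4/\pi<2$.

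The density of $\bar y$ on $\mathbf 1^\perp$ is proportional to $\exp(-y^\top Ky/(2\varsigma^2))$. Given $\bar y_{\mathcal I}=y_f$, its law is therefore $\mathcal N(H_Ky_f,\varsigma^2G_K)$ conditioned on having zero sum. Gaussian conditioning gives the mean in (4) and the variance $\varsigma^2((G_K)_{jj}-v_j^2/\Psi)$. Since $Ku=\varsigma^2(e_j-e_i)$, we have $u-H_Ku=\varsigma^2G_Ke_j$. This proves (4).

Taking all readings equal to one gives $|1-nv_j/\Psi|\le\Gamma$, so $n\|v\|_\infty/\Psi\le2\Gamma$. Also $0\le h\le Sh=(I-N)^{-1}v$, so $h_{\max}\le\frac4\pi\|v\|_\infty$. This proves the first bound in (5).

For the second bound, (3) gives $G\preceq\frac4\pi G_K$. By Cauchy–Schwarz, $h_a^2\le(4/\pi)^2(G_K)_{aa}\Psi$. Now $(G_K)_{aa}$ is the maximum of $2(z_a-z_i)-z^\top Kz$ over $z$ vanishing on $\mathcal I$. Dropping that constraint gives $\varsigma^2(G_K)_{aa}\le\operatorname{Var}(\bar y_a-\bar y_i)\le4\sigma_{\max}^2$.

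For the third bound, (4) gives $\|a_j\|_1\le2+4nh_{\max}/\Psi$, and $\Psi\ge\frac\pi4n\bar h$. $\square$

**Proof of Lemma 3:** At $a\in\mathcal J$, harmonicity gives $\sum_bc_{ab}(u_a-u_b)^2=-(Au^2)_a$, where $u^2$ is the entrywise square. Multiplying by $g_a$ and summing yields
$$\sum_{\{a,b\}}c_{ab}(g_a+g_b)(u_a-u_b)^2=(H_Au^2)_j-u_j^2\le1 .$$
The links inside $\mathcal J$ have total conductance at most $\frac12\operatorname{tr}A_{\mathcal{JJ}}\le n$. Hence
$$\sum_{\{a,b\}\subset\mathcal J}c_{ab}\Big(g_a+g_b+\frac2n\Big)(u_a-u_b)^2\le9 .$$

The vector $F=\log(1+ng)$ vanishes on $\mathcal I$. For positive $x,y$ we have $(x-y)^2/(x+y)\le(x-y)(\log x-\log y)$. Therefore
$$\sum_{\{a,b\}}c_{ab}\frac{(g_a-g_b)^2}{g_a+g_b+2/n}\le F^\top Ag=F_j\le\log(1+2nU).$$
Cauchy–Schwarz completes the proof. $\square$

**Proof of Lemma 4:** We may assume $j\in\mathcal J$ and $\|u_{\mathcal I}\|_\infty=1$. Write $\hat A=A+\sum_k\xi_kY_k$. The $\xi_k$ are independent and centered, with $-1\le\xi_k\le1/p_k$ and $\mathbb E\xi_k^2\le1/p_k$. Items with $p_k=1$ have $\xi_k=0$ and are left out of the estimates below.

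Reveal the $\xi_k$ in an independent, uniformly random order. Let $A_r$ be $A$ plus the first $r$ revealed terms. The matrices $X_k=\xi_kG_A^{1/2}Y_kG_A^{1/2}$ satisfy the hypotheses of (T2), as does every subfamily. By a union bound, all the $A_r$ satisfy the inequalities defining $\Omega$ with probability at least $1-q$. Stop the process if they are ever violated.

Consider a step before stopping. Rename $H_{A_r}u$ as $u$, and put
$$g=G_{A_r}e_j,\qquad t_k=\operatorname{tr}(G_{A_r}Y_k)\le2\alpha p_k\le\tfrac12,\qquad Z_k=\sqrt{g^\top Y_kg\cdot u^\top Y_ku}.$$
We claim that
$$Z_k\le3t_k,\qquad \sum_{k\ \text{unrevealed}}Z_k\le C\sqrt\ell.\tag{10}$$

For a link $\{a,b\}\subset\mathcal J$ of conductance $c$, we have $Z_k=c|g_a-g_b||u_a-u_b|$. Let $z=G_{A_r}(e_a-e_b)$. By the maximum principle, all entries of $z$ lie between $z_b\le0$ and $z_a\ge0$. Thus $c|g_a-g_b|=c|z_j|\le c(z_a-z_b)=t_k$, and $Z_k\le2t_k$.

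For two boundary links leaving $a$ and $b$, we have $Z_k\le\sqrt8\,c(g_a+g_b)\le\sqrt8\,t_k$, because $g_a\le(G_{A_r})_{aa}$. The same holds for one boundary link.

The unrevealed items occur in $A_r$ with their original weights. Lemma 3 therefore bounds the sum over interior items. The boundary items contribute at most $\sqrt8$, since the currents $c\,g_a$ into $\mathcal I$ add up to one. This proves (10).

Suppose item $k$ is revealed next, and let $G'=G_{A_{r+1}}$. Since $t_k\le\frac12$, we have $G'\preceq2G_{A_r}$. The harmonic extension changes by $-\xi_kG'Y_ku$. Substituting $G'=G_{A_r}-\xi_kG_{A_r}Y_kG'$ shows that its value at $j$ changes by
$$-\xi_k\,g^\top Y_ku+\xi_k^2\,g^\top Y_kG'Y_ku .$$
The first term is centered and has second moment at most $Z_k^2/p_k\le6\alpha Z_k$. The second has expected absolute value at most $2t_kZ_k/p_k\le4\alpha Z_k$.

The index $k$ is uniform among the $T-r$ unrevealed items. By (10), both bounds average to at most $C\alpha\sqrt\ell/(T-r)$. Summing over $r$, the total change of the stopped process is a martingale with second moment at most $C\alpha\ell^{3/2}$, plus a remainder with expected absolute value at most $C\alpha\ell^{3/2}$. Its expected absolute value is therefore at most $C\ell\sqrt\alpha$. On the part of $\Omega$ where the process was stopped, the error is at most $2$, which contributes at most $2q$. $\square$

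**Proof of Theorem 1:** It suffices to obtain error $C\eta$ for all sufficiently small $\eta$. Take $\alpha=\eta^2/\ell^4$. Build levels up to the least $l_*\ge10$ with $(3/4)^{l_*}U\le1$, and put $\gamma=1/l_*$.

*Step 1: size and time.* Let $R_l=\sum_sw_sr_s$ at level $l$, so $R_0=2E$. The weights entering and leaving each vertex sum to one. Hence the corresponding sum over candidates is $\frac32R_l$. Sampling is unbiased, so $\mathbb ER_l\le2E(3/2)^l$. By (6), the expected number of proposals at any level is at most
$$\frac6\alpha\,\mathbb E\sum_sw_s\rho_s\le\frac6\alpha(n+2E).$$

The candidates need not be listed. Sort the segments leaving each vertex by decreasing weight, and cut the list into blocks of lengths $1,2,4,\dots$. For a fixed $s$, scan each block by geometric jumps at its largest proposal probability, and correct by rejection. The expected number of trials in a block is at most twice the expected number of proposals in the preceding block. Preprocessing thus takes expected time $E\,\mathrm{poly}(\ell/\eta)$.

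Abort if the work exceeds $1/\eta$ times this bound, or if the kept weight leaving some vertex exceeds one. After an abort, the sampler returns the boundary vertex of least index. The first event has probability at most $\eta$. For the second, the kept weight leaving a vertex has mean $3/4$, and each of its independent random summands is at most $\alpha$. By Chernoff's inequality, the second event has probability at most $nl_*e^{-1/(C\alpha)}\le\eta$.

Without an abort, the number $T$ of candidates at each level satisfies $\log T=O(\ell)$. All insertions together take time proportional to the size of the hierarchy.

*Step 2: the network at each level.* Fix $\mathcal I$. We attach an item to each reversal class $\{s,\bar s\}$.

- If the walk avoids $\mathcal I$, the item is a link of conductance $w_s$ between its ends.
- Otherwise, each member that starts in $\mathcal J$ contributes a link of conductance $w_s$ from its start to the first boundary vertex it meets.

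Let $A_l$ be the sum of the items at level $l$, and let $A_l'$ be the sum for the candidates built from that level. Then $H_{A_0}=H_A$.

The matrix $P_l=I-(A_l)_{\mathcal{JJ}}$ is the transition matrix of the segment walk, killed when it touches $\mathcal I$. The rows of $H_{A_l}$ give the law of the first boundary vertex on this walk. The candidate walk takes two such steps with probability $3/4$ and otherwise waits. Therefore
$$H_{A_l'}=H_{A_l},\qquad (A_l')_{\mathcal{JJ}}=\tfrac34(I-P_l^2).\tag{11}$$

*Step 3: induction over levels.* Work with blocks indexed by $\mathcal J$. Write $G_l=G_{A_l}$ and $\beta=\frac{2}{3(1-\gamma)}\le\frac34$. Note that $\beta^l\le3(2/3)^l$ for $l\le l_*$. We show that
$$P_l\succeq0,\qquad G_l\preceq\beta^lG_0+3I,\tag{12}$$
as long as the event $\Omega$ of Lemma 4 has occurred at all earlier levels. This is true for $l=0$.

Given (12), identity (11) implies
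$$G_{A_l'}=\tfrac23\big(G_l+(I+P_l)^{-1}\big)\preceq\tfrac23(G_l+I)\preceq2(2/3)^lG_0+3I.$$

Consider a candidate $(s,s')$ with ends $a,b$ and resistance $r=r_s+r_{s'}$. Effective resistance is at most the resistance of any connecting walk. So $(e_a-e_b)^\top G_0(e_a-e_b)\le r$ if the walk avoids $\mathcal I$. If it meets $\mathcal I$, the diagonal entry of $G_0$ at each end in $\mathcal J$ is at most $r$. In both cases its item $Y$ satisfies
$$\operatorname{tr}(G_{A_l'}Y)\le\tfrac34w_sw_{s'}\big(4(2/3)^lr+6\big)\le6w_sw_{s'}\max\{\rho_s,\rho_{s'}\}.$$

The reversal classes are kept independently. By (6), applied to the candidate and its reverse, their probabilities meet the requirement of Lemma 4. That lemma applies conditionally on level $l$, with $2U+3$ and $C\ell$ in place of $U$ and $\ell$, and with $q\le\eta/\ell$. On its event $\Omega$,
$$G_{l+1}\preceq\beta(G_l+I)\preceq\beta^{l+1}G_0+3I,\qquad (A_{l+1})_{\mathcal{JJ}}\preceq\tfrac34(1+\gamma)I\preceq I .$$
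This proves (12) for $l+1$.

*Step 4: accuracy and queries.* By (11) and Lemma 4, each level changes the harmonic value at $j$ by at most $(C\ell\sqrt\alpha+2q)\|u_{\mathcal I}\|_\infty$ in expectation. There are $O(\ell)$ levels, and the exceptional events have total probability $O(\eta)$. The total expected error is therefore $O(\eta)\|u_{\mathcal I}\|_\infty$.

At the top level, $G_{l_*}\preceq4I$, so $\|P_{l_*}\|\le3/4$. The walk survives $t$ steps with probability at most $\sqrt n\,(3/4)^t$. Cut it off after $O(\ell)$ steps and return the boundary vertex of least index if it has survived. This adds $O(\eta)$ to the error. Each step is a binary search, and the descent has $l_*$ steps. This proves properties 1–3.

For the final assertion, use accuracy $\eta/20$ in (7) and average $O(\eta^{-2})$ samples. Markov's inequality gives success probability at least $3/4$. Then take the median over $O(\ell)$ independent copies of the structure. $\square$

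**Proof of Lemma 5:** The matrix $M$ may be dense, so we work with the *cover*. This is the graph on two copies $V,V'$ of the agents with Laplacian
$$\mathcal L=\begin{pmatrix}I&-B\\-B&I\end{pmatrix}.$$
It has $O(E)$ links, and its Schur complement on $V$ is $M$. For a boundary $\mathcal I\subset V$, its harmonic extension agrees on $V$ with $H$. Its nonzero eigenvalues are at least $\min\{\tau\lambda_2,\delta\}$. With a nonempty boundary, the interior block has all eigenvalues at least this number divided by $2n$. So Theorem 1 applies, after scaling, with $U=\mathrm{poly}(n)$. The same estimate and (3) give $\pi/4\le\Psi\le\mathrm{poly}(n)$.

*Step 1: phases.* At the start of a phase, with boundary $\mathcal I_0$, compute $v_0$ and $\Psi_0$. The subscript $0$ refers to this boundary throughout the proof. The computation takes time $\tilde O(E)$ by (T1), because $K$ and $M$ are within constant spectral factors of $\tau L$ and can be applied through geometrically convergent series.

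We solve all systems to error $(\theta/n)^{k}$ for a large constant $k$. All relevant norms are $\mathrm{poly}(n)$, so these errors are negligible in the estimates below.

Let $\mathcal I\supset\mathcal I_0$ be a later boundary. Then $v_0-v=H_Kv_0$, and this vector has $K$-energy $\Psi_0-\Psi$. Let $D$ be the least $M$-energy of a vector equal to $v_0$ on $\mathcal I$. By (3),
$$D\le\Psi_0-\Psi\le\tfrac4\pi D.\tag{13}$$
Let $\chi$ equal $Mv_0$ on $\mathcal J_0$ and zero elsewhere. Then $v_0=G_0\chi$ and $D=v_0^\top MHv_0=\chi^\top Hv_0$.

*Step 2: a weight function.* By approximately solving a system with right-hand side $|\chi|+\mathbf 1$, compute $W$ such that
$$W=1\ \text{ on }\mathcal I_0,\qquad |\chi|\le MW\le|\chi|+2\ \text{ on }\mathcal J_0 .$$
Then $W\ge1+|v_0|$, and $W\le\mathrm{poly}(n)$. We claim that
$$Z:=|\chi|^\top W\le C\Psi_0/\delta.\tag{14}$$

Write $Kv_0=\mathbf 1_{\mathcal J_0}-\phi$, where $\phi$ is supported on $\mathcal I_0$. Then $\|\phi\|_2^2\le\|Kv_0\|_2^2\le\frac4\pi\Psi_0$. Since $M=(I-N)K$, we have $|\chi|\le1+N|\phi|$ on $\mathcal J_0$. For every $z$ vanishing on $\mathcal I_0$, (3) gives
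$$z^\top N|\phi|=|\phi|^\top(N-\nu I)z\le\|\phi\|_2\sqrt{z^\top Mz/\delta}.$$
Taking $z=G_0N|\phi|$ yields $(N|\phi|)^\top G_0N|\phi|\le4\Psi_0/(\pi\delta)$. Also $\mathbf 1^\top G_0\mathbf 1\le\frac4\pi\Psi_0$.

Hence $\chi^*=3\cdot\mathbf 1+N|\phi|$ satisfies $\chi^{*\top}G_0\chi^*\le C\Psi_0/\delta$. The diagonal entries of $G_0$ on $\mathcal J_0$ are at least one, so $W\le1+G_0\chi^*\le2G_0\chi^*$ there. This proves (14).

*Step 3: the test.* Extend $W$ to $V'$ as $BW$, and apply the Doob transform. That is, multiply the conductance of each link $\{a,b\}$ of the cover by $W_aW_b$. Then join each $a\in\mathcal J_0$ to a new boundary vertex $\partial$ with conductance $W_a(MW)_a$.

The interior block of the new Laplacian is that of $\operatorname{diag}(W)\,\mathcal L\operatorname{diag}(W)$, so Theorem 1 again applies with $U=\mathrm{poly}(n)$. Give this network the boundary data $v_0/W$ on $\mathcal I$ and $0$ at $\partial$. These data lie in $[-1,1]$. Direct substitution shows that their harmonic extension on $V$ is $(Hv_0)/W$.

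Draw $a$ with probability $|\chi_a|W_a/Z$. Then
$$D=Z\,\mathbb E\big[\operatorname{sgn}(\chi_a)\,(Hv_0)_a/W_a\big].$$
By (7) and (14), averaging and taking medians estimates $D$ within $\theta\Psi_0$ in time $\tilde O(1)$, with failure probability at most $n^{-10}$. Each phase uses fresh samplers, so its boundaries are independent of them.

Run this test after every failure, and start a new phase if the estimate exceeds $2\theta\Psi_0$. By (13), $\Psi\ge(1-4\theta)\Psi_0$ within a phase, and $\Psi\le(1-\theta)\Psi_0$ when it ends. So $O(\theta^{-1}\log n)$ phases suffice, and we allow no more. Each phase takes time $\tilde O(E)$. Rescaling $\theta$ proves the lemma. $\square$

**Proof of Theorem 2:** Let $\theta$ be a small constant multiple of $\eta^2$. Maintain $\Psi$ by Lemma 5. Pass every failure to $\tilde O(1)$ independent samplers from Theorem 1, built on the cover and on the networks of Step 2.

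*Step 1: averages of $SHu$.* Let $\varpi$ be a probability vector that can be sampled in time $\tilde O(1)$. Truncate
$$\varpi^\top SHu=\sum_{k\ge0}\varpi^\top(HN)^kHu$$
after $O(\log(1/\theta))$ terms. In term $k$, replace the $k+1$ factors $H$ by independent samplers $\hat H_0,\dots,\hat H_k$ of accuracy $\theta$. The resulting error telescopes into
$$\sum_{r=0}^k\varpi^\top\hat H_0N\cdots\hat H_{r-1}N\,(\hat H_r-H)\,(NH)^{k-r}u .$$
The row vector to the left of $\hat H_r-H$ is nonnegative, has mass $\nu^r$, and is independent of $\hat H_r$. The vector to the right is fixed and is bounded on $\mathcal I$ by $\nu^{k-r}\|u_{\mathcal I}\|_\infty$. By (7), the expected absolute error is at most $(k+1)\nu^k\theta\|u_{\mathcal I}\|_\infty$. These errors sum to $O(\theta)\|u_{\mathcal I}\|_\infty$.

Each modified term is $\nu^k$ times an expectation that can be simulated, since a step of $N/\nu$ is a walk of $(I+B)/2$ with bounded expected length. Average $O(\theta^{-2})$ runs, and take a median over $O(\log(n/\theta))$ independent copies. This estimates $\varpi^\top SHu$ within $O(\theta)\|u_{\mathcal I}\|_\infty$ in time $\tilde O(1)$, with failure probability at most $(\theta/n)^{10}$.

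Choose $\varpi$ to be $e_j$, $Ne_j/\nu$ and $\mathbf 1/n$. By Lemma 2, we obtain $(H_Ku)_j$ and $\mathbf 1^\top H_Ku/n$ within $O(\theta)\|u_{\mathcal I}\|_\infty$.

*Step 2: the entry $v_j$.* For $0<\beta\le1$, join every vertex of $V$ in the cover to a boundary vertex $\partial$ with conductance $\beta$. Let $z_\beta$ be the harmonic extension, restricted to $V$, of the data $1$ at $\partial$ and $0$ on $\mathcal I$. Then $z_\beta=\beta h-\beta Gz_\beta$, so
$$\beta h-\beta^2h_{\max}^2\mathbf 1\le z_\beta\le\beta h .$$
Repeat Step 1 with accuracy of order $\theta^2$, using a sampler for this network as the last factor. This gives an estimate $F_\beta$ of $\varpi^\top Sz_\beta$ within $\theta^2$.

Since $1\le h_{\max}\le\mathrm{poly}(n)$, a fixed list of $O(\log(n/\theta))$ powers of two always contains a value $\beta\in[\theta/h_{\max},2\theta/h_{\max}]$. Maximizing over this list gives
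$$\varpi^\top Sh-5\theta h_{\max}\le\max_\beta\frac{F_\beta-\theta^2}\beta\le\varpi^\top Sh .$$
With $\varpi=e_j$ and $\varpi=Ne_j/\nu$, we obtain $v_j$ within $O(\theta)h_{\max}$.

*Step 3: entries of $\Sigma$.* Write $L=\mathcal D\mathcal D^\top$, where $\mathcal D$ is the weighted incidence matrix. By (1), $\Sigma=XX^\top$ with
$$X=\frac b{\sqrt2}\,\sqrt{\tan\Big(\frac\pi4I+\frac{\tau L}2\Big)}\;L^+\mathcal D .$$
The function $\sqrt{\tan(\pi/4+x/2)}$ is analytic for $|x|<\pi/2$. Its Taylor series therefore converges geometrically on the spectrum of $\tau L$. Together with (T1), this lets us apply $X$ to a vector, with negligible error, in time $\tilde O(E)$.

During preprocessing, project the rows of $X$ by (T3). Every entry of $\Sigma$ is then available within $O(\theta)\sigma_{\max}^2$ in time $\tilde O(1)$.

*Step 4: assembly.* Write the mean in (4) as
$$\tilde\mu_j=(H_Ky_f)_j-\frac{nv_j}\Psi\cdot\frac{\mathbf 1^\top H_Ky_f}n .$$
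The two terms involving $H_K$ are at most $2\|y_f\|_\infty$ in size and are known within $O(\theta)\|y_f\|_\infty$. By Step 2, Lemma 5 and (5), the factor $nv_j/\Psi$ is $O(\Gamma)$ and is known within $O(\theta\Gamma)$. The error in the mean is therefore $O(\theta)\Gamma\|y_f\|_\infty$.

For the variance, the vector $u$ in (4) satisfies $\|u\|_\infty\le2\sigma_{\max}^2$. Steps 1 and 3 give $u_j-(H_Ku)_j$ within $O(\theta)\sigma_{\max}^2$. By (5), the remaining term has error $O(\theta)\varsigma^2h_{\max}^2/\Psi=O(\theta)\sigma_{\max}^2$. Truncate the estimate at zero and take its square root. The error in $\tilde\sigma_j$ is then $O(\sqrt\theta)\sigma_{\max}$.

The choice of $\theta$ gives both stated bounds, and (2) gives (8). A union bound over the estimates used in one query gives the stated probability. $\square$

**Proof of Theorem 3:** Scale $A$ so that $\|A\|_\infty=1$. Then $\|A^{-1}\|_\infty\le\mathrm{poly}(s)$. We first show how to estimate $x=A^{-1}c$ within $1/2$ when $\|x\|_\infty\le1$. In this case $\|c\|_\infty\le1$.

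*Step 1: short equations.* Write the system as $Ax=c\,x_0$, with a new variable $x_0$. Add a variable for every partial sum in every row, and add output variables $o_j=(x_0+x_j)/2$. We obtain $O(s)$ homogeneous equations, each with at most three variables and with coefficients in $[-1,1]$. Their solutions are the multiples of one vector. This vector has $x_0=1$, all entries in $[-1,1]$, and $o_j\ge0$.

*Step 2: the network.* Give each variable $a$ two agents $a^+$ and $a^-$. Turn each equation into a nonnegative vector $\phi$ by placing each positive coefficient at $a^+$ and the absolute value of each negative coefficient at $a^-$. For each $a\ne x_0$, also include the vector $\phi=e_{a^+}+e_{a^-}+e_{x_0^+}+e_{x_0^-}$.

Let $F=O(s)$ be the number of these vectors, and let $\bar\phi$ be $\phi$ with the agents in each pair exchanged. Put
$$Y=\beta\sum_\phi(\phi\phi^\top+\bar\phi\bar\phi^\top)+\sum_aw_a(e_{a^+}+e_{a^-})(e_{a^+}+e_{a^-})^\top,\qquad \beta=\frac{\min\{d-\frac\pi4,\frac12\}}{8F}.$$
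The first term has the same row sum $r_a\le\min\{d-\frac\pi4,\frac12\}$ at $a^+$ and $a^-$. Choose $w_a=\frac\pi4-\frac{r_a}2$, so that every row of $Y$ sums to $\pi/2$.

Then $L_0=\frac\pi2I-Y$ is a Laplacian with $O(s)$ links. Its degrees are at most $\frac\pi2-w_a\le d$. Every other agent is joined to $x_0^+$ with weight at least $\beta$, so $\lambda_2(L_0)\ge1/\mathrm{poly}(s)$.

*Step 3: the top mode.* The matrix $Y$ is positive semidefinite. A vector is in its kernel exactly when $z_{a^-}=-z_{a^+}$ for all $a$ and the values $z_{a^+}$ solve the equations. So the kernel is spanned by a vector $z^*$ with $z^*_{x_0^+}=1=\|z^*\|_\infty$.

Suppose $z_{x_0^+}=0$ and $z^\top Yz=t^2$. Then every sum $z_{a^+}+z_{a^-}$ and every equation residual is $O(t/\sqrt\beta)$. Adding the residuals along each row of $A$ and applying $A^{-1}$ gives $\|z\|_2\le\mathrm{poly}(s)\,t$. By the Courant–Fischer theorem, the second smallest eigenvalue of $Y$ is at least $1/\mathrm{poly}(s)$.

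Take $\tau=1$ and $L=(1-\delta_0)L_0$, with $0<\delta_0\le\frac12$. By (9), the eigenvalue of $\Sigma/b^2$ along $z^*$ is at least $1/(\pi\delta_0)$. All its other eigenvalues are at most $\mathrm{poly}(s)$, uniformly in $\delta_0$. For a sufficiently small $\delta_0=1/\mathrm{poly}(s)$, the failure set $\mathcal I=\{x_0^+\}$ therefore has
$$|a_i-z_i^*|\le0.01\qquad\text{for every agent } i.$$
In particular $\Gamma\le1.01$, and the network belongs to the stated class for some fixed $p$.

Set $y_f=1$, and choose $b$ so that $\kappa\sigma_{\max}\le0.01$. By (2), the risk of agent $o_j^+$ is within $0.02$ of $(1+x_j)/2$. The assumed algorithm adds an error of at most $1.02/5$. It therefore determines every $x_j$ within $0.448<1/2$.

*Step 4: refinement.* For a general right-hand side, start from $x^{(0)}=0$ and $R_0=\mathrm{poly}(s)\|c\|_\infty\ge\|x\|_\infty$. Given $\|x-x^{(k)}\|_\infty\le R_k$, apply Steps 1–3 to the right-hand side $(c-Ax^{(k)})/R_k$. This yields $x^{(k+1)}$ with $R_{k+1}=R_k/2$.

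Since $\|c\|_\infty\le\|x\|_\infty$, relative error $s^{-10}$ is reached in $O(\log s)$ rounds. Taking coordinatewise medians of $O(\log s)$ runs in each round makes the total failure probability at most $1/3$. The total time is $O(s^{\omega+o(1)})$. $\square$
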